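\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\rxi}{\bm{\xi}}
\newcommand{\trxi}{\tilde{\bm{\xi}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\allowdisplaybreaks

\title{One Scaling for All Objectives:\\ Scaled CVaR Approximations for Chance-Constrained Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
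Chance-constrained programs are often solved through their Conditional Value-at-Risk (CVaR) approximation, which is convex but can be very conservative. For finitely supported uncertainty, Jiang and Chen showed that rescaling the scenarios makes any one strictly feasible solution feasible for this approximation. Their scaling is built from that solution and so serves one objective. We extend their theorem from a point to a convex set of solutions, and to arbitrary distributions. Consider joint linear constraints and a $d$-dimensional compact convex set of solutions that are strictly feasible at risk level $\delta$. For every $\lambda\in(0,1)$, a single scaled CVaR approximation at risk level $O(1+\lambda^{-1}\log(1+d/\lambda))\,\delta$ contains a copy of this set shrunk by the factor $1-\lambda$. The explicit bound does not depend on the distribution or on the number of constraints, and for $d=0$ it gives exactly the theorem of Jiang and Chen. We prove that the logarithmic loss is optimal: for fixed $\lambda\le1/2$ and large $d$, the best inflation factor is $(\lambda^{-1}+O(1))\ln d$. Without shrinking, no finite factor suffices in dimension five. For finitely many scenarios and a polytope given by its vertices, one second-order cone program computes a scaling of this quality.
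\end{abstract}

\section{Introduction}

A chance-constrained program (CCP) looks for a cheapest decision among those that violate an uncertain constraint only with small probability. For a set $\X\subseteq\R^n$, a cost vector $\bm c$, and a risk level $\varepsilon\in(0,1)$, it reads
\begin{align}\label{eq_ccp}
v^*(\varepsilon;\bm c)=\inf_{\bm x\in\F(\varepsilon)}\bm c^\top\bm x,
\qquad
\F(\varepsilon):=\left\{\bm x\in\X\colon \PP\{g(\bm x,\trxi)>0\}\le\varepsilon\right\}.
\end{align}
Here $\trxi$ takes values in a set $\Xi$, and $g=\max_{j\in[J]}g_j$, where each $g_j(\bm x,\cdot)$ is real-valued and measurable. We call $g_1,\dots,g_J$ the \emph{rows} of the constraint. The distribution of $\trxi$ is arbitrary; in particular, no moments are required. We study sets $K$ of decisions of the following kind.

\begin{assumption}\label{assumption_affine}
The set $K\subseteq\X$ is nonempty, compact, and convex, and has dimension $d$. For every $j\in[J]$ and $\rxi\in\Xi$, the function $g_j(\cdot,\rxi)$ is affine on $K$.
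\end{assumption}

The condition on the rows holds for all single and joint chance-constrained linear programs. When $K$ is one point, it holds for every $g$.

\subsection{Motivation}

The CVaR approximation of \eqref{eq_ccp} replaces the indicator of violation by a convex majorant \cite{nemirovski2006,rockafellar2000}. Multiplying the constraint in one scenario by a positive number changes this approximation but leaves $\F(\varepsilon)$ intact. Jiang and Chen \cite{jiang2026} exploit this freedom. To state their result, define
\[
V(\bm x):=\PP\{g(\bm x,\trxi)\ge0\}.
\]
Theorem~1 of \cite{jiang2026} says that if $\trxi$ has finite support and an optimal solution $\bm x^*$ satisfies $V(\bm x^*)<\varepsilon$, then some scaled CVaR approximation contains $\bm x^*$ and is therefore exact. The scaling is read off from the slacks at $\bm x^*$. If the cost vector changes, the guarantee is lost.

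This leads to the question of how much of the feasible region \emph{one} scaling can capture. For convex $\X$ and convex rows, the feasible set of a scaled CVaR approximation is convex, so the natural benchmark is an arbitrary convex set $K$ of feasible decisions. For instance, $K$ may be the feasible set of any other convex inner approximation. It may also be the whole feasible region, when that region is convex.

One can try to apply the construction of \cite{jiang2026} to all vertices of $K$ at once, scaling down every scenario that some vertex violates. The union bound then multiplies the risk by the number of vertices. This number is at least $d+1$ and can be exponential in $d$ or infinite. We show that the correct loss is logarithmic. If $V\le\delta$ on $K$, then one scaled CVaR approximation contains a copy of $K$ shrunk by the factor $1-\lambda$, provided that $\varepsilon>\Gamma(d,\lambda)\,\delta$, where
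\begin{align}\label{eq_gamma}
\Gamma(d,\lambda):=\gamma_d+\left(2+\frac1\lambda\right)h_{\lceil d/\lambda\rceil},
\qquad
\gamma_d:=\left(1+\frac1d\right)^{2d}<e^2,
\qquad
h_D:=\sum_{T=1}^D\frac1T .
\end{align}
We set $\gamma_0:=1$ and $h_0:=0$. Thus $\Gamma(0,\lambda)=1$, which is the condition of \cite{jiang2026}. We also show that $\Gamma(d,\lambda)$ cannot be replaced by $(1/\lambda-3/2)\ln d$, and that the shrinking cannot be omitted.

\subsection{Literature Review}

CCPs are NP-hard even with linear rows and finitely many scenarios \cite{luedtke2010}, although their feasible regions are convex for several important families of distributions \cite{prekopa1995}. Nemirovski and Shapiro \cite{nemirovski2006} proved that CVaR is the best approximation obtained by applying one convex generating function to $g$. This does not compare CVaR with general convex subsets of the feasible region.

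Row-wise scaling of joint constraints was introduced in \cite{chen2010}. Optimal row factors are exact for ambiguity sets given by the first two moments \cite{zymler2013}. For type-1 Wasserstein balls, Gu and Wang \cite[Theorem~1]{gu2021} give an exact reformulation with one multiplier for each sample and row, and we index our factors in the same way. Scenario-wise scaling for \eqref{eq_ccp} is due to \cite{jiang2026}. In all of these exactness results the factors depend on the decision being certified. The recent sequential method of \cite{wang2026} also rebuilds its convex approximation at each iterate.

The closest statement about whole convex sets that we know of is by Chen, Kuhn, and Wiesemann \cite[Proposition~3]{chen2023}. They consider a lifted formulation of a Wasserstein chance constraint with one auxiliary variable per sample. Every convex subset of the lifted region lies in a member of a family with one slope per sample. Their hypothesis is convexity in the lifted space, which allows each sample to be treated by its own separating hyperplane. We assume convexity only in the decision space, where the lossless statement is false (Example~\ref{example_shrink}).

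Our result is close in spirit to the factorization theorems of Nikishin \cite{nikishin1970} and Maurey \cite{maurey1974}. Nikishin's theorem says that a continuous linear map from a Banach space into $L_0$ becomes bounded into weak $L_1$ after multiplication by a positive function. It suggests a logarithmic loss for centrally symmetric $K$, and it motivated this work. Our proof is different and needs no symmetry. It combines the cyclic-shift argument of \cite{dvoretzky1947,spitzer1956} with a block decomposition in the style of reverse maximal inequalities \cite{ornstein1971}.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec_scaling} proves the main theorem and the matching lower bound. Section~\ref{sec_solution} shows how to compute a scaling. Section~\ref{sec_conclusion} lists what remains open, and Appendix~\ref{sec_examples} contains two examples.

\medskip
\noindent\textbf{Notation.}
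Vectors are bold, and $\bm e_k$ is the $k$th unit vector. We write $[n]:=\{1,\dots,n\}$, $(t)_+:=\max\{t,0\}$, and $(t)_-:=\max\{-t,0\}$. The indicator of a statement is $\I[\cdot]$. ``Almost every $\bm x\in K$'' refers to the uniform distribution on $K$ within its affine hull, which is a point mass when $d=0$.

\section{Scaled CVaR Approximation of a Convex Set}\label{sec_scaling}

A \emph{scaling} is a measurable map $\bm\alpha\colon\Xi\to(0,\infty)^J$. The $\bm\alpha$-scaled CVaR approximation at risk level $\varepsilon$ has the feasible set
\begin{align}\label{eq_scaled}
\Z(\bm\alpha):=\left\{\bm x\in\X\colon \exists\,\beta\le0,\ \ \varepsilon\beta+\E\Big(\max_{j\in[J]}\alpha_j(\trxi)g_j(\bm x,\trxi)-\beta\Big)_+\le0\right\}
\end{align}
and the value $v^{\CVaR}(\bm\alpha;\bm c):=\inf\{\bm c^\top\bm x\colon\bm x\in\Z(\bm\alpha)\}$. Multiplying $\bm\alpha$ by a positive constant does not change $\Z(\bm\alpha)$. For finite support we may therefore assume that all factors are at least one, and the case $\alpha_1=\dots=\alpha_J$ is the approximation of \cite{jiang2026}.

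We begin by identifying the individual points that scaling can reach.

\begin{proposition}\label{prop_points}
A point $\bm x\in\X$ lies in $\Z(\bm\alpha)$ for some scaling $\bm\alpha$ if and only if $V(\bm x)<\varepsilon$ or $g(\bm x,\trxi)\le0$ almost surely. In particular, $\Z(\bm\alpha)\subseteq\F(\varepsilon)$ for every $\bm\alpha$.
\end{proposition}

\begin{proof}
The constraint in \eqref{eq_scaled} holds with $\beta=0$ exactly when $g(\bm x,\trxi)\le0$ almost surely. Suppose instead that $\PP\{g(\bm x,\trxi)>0\}>0$.

If the constraint holds with $\beta<0$, then $Y:=\max_j\alpha_jg_j/|\beta|$ has the sign of $g$ and satisfies $\E(1+Y)_+\le\varepsilon$. We have $(1+Y)_+\ge\I[g\ge0]$, with strict inequality where $g>0$. Hence $V(\bm x)<\varepsilon$.

Conversely, let $\eta:=\varepsilon-V(\bm x)>0$. Set every factor to $1/|g|$ where $g<0$, and to $\eta/(1+g)$ elsewhere. Then the constraint holds with $\beta=-1$.
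\end{proof}

As in \cite{jiang2026}, this construction divides by the slack at one point. To cover a set, we divide each row by its \emph{average} slack under a probability measure on that set.

\begin{lemma}\label{lem_certificate}
Let Assumption~\ref{assumption_affine} hold and let $\lambda\in(0,1)$. Let $\nu$ be a probability measure on $K$ with mean $\bm z$, and put $r_j(\rxi):=\int(g_j(\bm x,\rxi))_-\,\nu(d\bm x)$. Let $w\colon\Xi\to[0,1]$ be measurable, with $\min_jr_j(\rxi)>0$ whenever $w(\rxi)>0$. Define
\[
\psi(\bm x,\rxi):=w(\rxi)\max_{j\in[J]}\frac{(g_j(\bm x,\rxi))_+}{r_j(\rxi)},
\]
with $\psi:=0$ where $w=0$. Suppose that $\E\psi(\bm x,\trxi)\le t$ for all $\bm x\in K$, and that
\[
\eta:=\varepsilon-\E[1-w(\trxi)]-t/\lambda>0 .
\]
Then $(1-\lambda)K+\lambda\bm z\subseteq\Z(\bm\alpha)$ for the scaling
\begin{align}\label{eq_alpha}
\alpha_j(\rxi):=\frac{w(\rxi)}{\lambda r_j(\rxi)}\ \text{ if }w(\rxi)>0,
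\qquad
\alpha_j(\rxi):=\frac{\eta}{1+\max_{\bm x\in K}(g(\bm x,\rxi))_+}\ \text{ if }w(\rxi)=0 .
\end{align}
\end{lemma}

\begin{proof}
Let $\bm x\in K$ and $\bm y:=(1-\lambda)\bm x+\lambda\bm z\in K$. We suppress the argument $\rxi$. Since the rows are affine,
\[
g_j(\bm y)=(1-\lambda)g_j(\bm x)+\lambda\int(g_j)_+\,d\nu-\lambda r_j .
\]
Where $w>0$, this gives
\[
\Big(1+\max_j\alpha_jg_j(\bm y)\Big)_+\le1-w+\frac1\lambda\left[(1-\lambda)\psi(\bm x)+\lambda\int\psi\,d\nu\right].
\]
Where $w=0$, the left side is at most $1+\eta$. Its expectation is therefore at most $\E[1-w]+t/\lambda+\eta=\varepsilon$. So $\bm y$ satisfies \eqref{eq_scaled} with $\beta=-1$.
\end{proof}

Lemma~\ref{lem_certificate} asks for control of the \emph{size} of violations, whereas a chance constraint controls only their \emph{probability}. Convexity links the two. A large violation at one point of $K$ survives averaging with many other points, and all such averages lie in $K$. The next lemma quantifies this for one fixed scenario.

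\begin{lemma}\label{lem_averages}
Let $\ell_1,\dots,\ell_J$ be affine functions on a compact convex set $K$. Let $\bm X_1,\bm X_2,\dots$ be independent samples from a probability measure $\mu$ on $K$, and put
\[
\pi_T:=\PP\left\{\max_{j\in[J]}\ell_j\left(\frac{\bm X_1+\dots+\bm X_T}{T}\right)>0\right\}.
\]
Let $D\ge1$ be an integer, and let $\rho_j>0$ satisfy $\rho_j\ge\int(\ell_j)_-\,d\mu+D^{-1}\max_K(\ell_j)_+$ for each $j$. Then
\[
\frac{H}{1+H}\le\sum_{T=1}^D\frac{\pi_T}{T},
\qquad\text{where}\quad
H:=\int\max_{j\in[J]}\frac{(\ell_j)_+}{\rho_j}\,d\mu .
\]
\end{lemma}

\begin{proof}
Call a finite set $I$ of indices \emph{safe} if $\sum_{i\in I}\ell_j(\bm X_i)\le0$ for all $j$, and \emph{unsafe} otherwise. A fixed set of $T$ indices is unsafe with probability $\pi_T$. A disjoint union of two safe sets is safe. Call an index $m$ \emph{marked} if $\{m-T+1,\dots,m\}$ is unsafe for some $T\le\min\{D,m\}$. We estimate the frequency of marked indices from both sides.

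\emph{Upper estimate.} Call a sequence of $T$ points \emph{critical} if it is unsafe while all of its proper suffixes are safe. At most one of the $T$ cyclic rotations of a sequence is critical. Indeed, suppose that two of them were. Their last positions cut the cycle into two arcs. Each arc is a proper suffix of one of the two rotations, so both arcs are safe. Then the whole sequence is safe, a contradiction.

All rotations of $(\bm X_1,\dots,\bm X_T)$ have the same law, so this sequence is critical with probability at most $\pi_T/T$. If $m$ is marked, the shortest unsafe interval ending at $m$ is critical. Hence
\begin{align}\label{eq_marked}
\PP\{m\text{ is marked}\}\le\sum_{T=1}^D\frac{\pi_T}{T}\qquad\text{for every }m.
\end{align}

\emph{Lower estimate.} We cut the indices into consecutive blocks, starting from index $1$. Suppose that a block starts at $m$. Let $j$ be the smallest maximizer of $(\ell_j(\bm X_m))_+/\rho_j$, and put $a:=(\ell_j(\bm X_m))_+$. Let $\sigma$ be the smallest $k\in\{0,\dots,D\}$ with
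\[
\sum_{i=1}^k(\ell_j(\bm X_{m+i}))_-\ge a,
\]
and let $\sigma:=D$ if there is no such $k$. The block is $\{m,\dots,m+\sigma\}$. For $0\le k<\sigma$ we have $a>0$ and
\[
\sum_{i=0}^k\ell_j(\bm X_{m+i})\ge a-\sum_{i=1}^k(\ell_j(\bm X_{m+i}))_->0 .
\]
Since $k+1\le D$, the index $m+k$ is marked. Thus a block of length $\sigma+1$ contains at least $\sigma$ marked indices.

Condition on $\bm X_m$ and write $\bar\sigma:=\E[\sigma\mid\bm X_m]$. Wald's identity for the bounded stopping time $\sigma$, followed by Markov's inequality, gives
\[
\bar\sigma\int(\ell_j)_-\,d\mu\ \ge\ a\,\PP\{\sigma<D\mid\bm X_m\}\ \ge\ a\left(1-\frac{\bar\sigma}{D}\right).
\]
Hence $a\le\bar\sigma\,(\int(\ell_j)_-\,d\mu+a/D)\le\bar\sigma\rho_j$. Dividing by $\rho_j$ and taking expectations yields $\E\sigma\ge H$.

The blocks end at stopping times, so they are independent and identically distributed. Their lengths are at most $D+1$. By the strong law of large numbers, the lower limiting frequency of marked indices is almost surely at least $\E\sigma/(1+\E\sigma)\ge H/(1+H)$. Fatou's lemma and \eqref{eq_marked} now give the claim.
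\end{proof}

We also need two classical results.

\begin{lemma}[Gr\"unbaum \cite{grunbaum1960}]\label{lem_grunbaum}
Let $K$ be a compact convex set of dimension $d\ge1$ with centroid $\bm z^0$, and let $\ell$ be affine. Then $\{\bm x\in K\colon\ell(\bm x)\ge\ell(\bm z^0)\}$ has at least the fraction $(d/(d+1))^d$ of the volume of $K$.
\end{lemma}

\begin{lemma}[Knaster, Kuratowski, and Mazurkiewicz \cite{kkm1929}]\label{lem_kkm}
Assign a closed set to each vertex of a simplex. If every face is covered by the sets assigned to its vertices, then all of the sets have a common point in the simplex.
\end{lemma}

\begin{theorem}[One scaling for a convex set]\label{thm_main}
Let Assumption~\ref{assumption_affine} hold, and suppose that $V(\bm x)\le\delta$ for almost every $\bm x\in K$. Let $\lambda\in(0,1)$ and $\varepsilon>\Gamma(d,\lambda)\,\delta$, with $\Gamma$ as in \eqref{eq_gamma}. Then there are a point $\bm z\in K$ and a scaling $\bm\alpha$ such that
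\[
(1-\lambda)K+\lambda\bm z\ \subseteq\ \Z(\bm\alpha)\ \subseteq\ \F(\varepsilon).
\]
Consequently, for all $\bm c\in\R^n$ simultaneously,
\begin{align}\label{eq_value}
v^*(\varepsilon;\bm c)\le v^{\CVaR}(\bm\alpha;\bm c)\le(1-\lambda)\min_{\bm x\in K}\bm c^\top\bm x+\lambda\max_{\bm x\in K}\bm c^\top\bm x .
\end{align}
\end{theorem}

\begin{proof}
The second inclusion is part of Proposition~\ref{prop_points}, and \eqref{eq_value} follows from the two inclusions. We prove the first inclusion. Put $D:=\lceil d/\lambda\rceil$ and $b:=h_D\,\delta$.

By Fatou's lemma, $\bm x\mapsto\PP\{g(\bm x,\trxi)>0\}$ is lower semicontinuous on $K$. It is at most $\delta$ on a dense subset of $K$. Therefore
\begin{align}\label{eq_everywhere}
\PP\{g(\bm x,\trxi)>0\}\le\delta\qquad\text{for all }\bm x\in K.
\end{align}

\emph{Step 1: setting aside extreme scenarios.} Let $\bm z^0$ be the centroid of $K$, and define
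\[
G:=\Big\{\rxi\in\Xi\colon g_j(\bm z^0,\rxi)<0\ \text{ and }\ \max_{\bm x\in K}g_j(\bm x,\rxi)\le d\,|g_j(\bm z^0,\rxi)|\ \text{ for all }j\in[J]\Big\}.
\]
We claim that
\begin{align}\label{eq_outliers}
\PP\{\trxi\notin G\}\le\gamma_d\,\delta .
\end{align}
For $d=0$ this is the hypothesis. Let $d\ge1$ and $\rxi\notin G$. Then there are $j\in[J]$ and $\bm x'\in K$ with $g_j(\bm x',\rxi)+d\,g_j(\bm z^0,\rxi)\ge0$; if $g_j(\bm z^0,\rxi)\ge0$, take $\bm x'=\bm z^0$. The map $\bm u\mapsto(d\,\bm u+\bm x')/(d+1)$ sends $\{\bm u\in K\colon g_j(\bm u,\rxi)\ge g_j(\bm z^0,\rxi)\}$ into $\{\bm u\in K\colon g(\bm u,\rxi)\ge0\}$. It multiplies volumes by $(d/(d+1))^d$. By Lemma~\ref{lem_grunbaum}, the second set has at least the fraction $1/\gamma_d$ of the volume of $K$. By Fubini's theorem, the average of $V$ over $K$ is thus at least $\PP\{\trxi\notin G\}/\gamma_d$. This proves \eqref{eq_outliers}.

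\emph{Step 2: a bound on average.} Let $\mathcal M$ be the set of probability measures on $K$. It is compact and metrizable in the weak topology. For $\mu\in\mathcal M$, $\bm x\in K$, and $\rxi\in G$, define
\begin{align*}
\rho_j(\mu,\rxi)&:=\int(g_j(\bm u,\rxi))_-\,\mu(d\bm u)+\lambda|g_j(\bm z^0,\rxi)|>0,\\
f(\mu,\bm x,\rxi)&:=\max_{j\in[J]}\frac{(g_j(\bm x,\rxi))_+}{\rho_j(\mu,\rxi)},
\qquad
H(\mu,\rxi):=\int f(\mu,\bm u,\rxi)\,\mu(d\bm u).
\end{align*}
For $\rxi\notin G$, set $f:=0$ and $H:=0$. The definition of $G$ gives $0\le f\le d/\lambda$. Let
\[
\varphi(\mu,\bm x):=\E\left[\frac{f(\mu,\bm x,\trxi)}{1+H(\mu,\trxi)}\right].
\]
We claim that
\begin{align}\label{eq_average}
\int\varphi(\mu,\bm x)\,\mu(d\bm x)=\E\left[\frac{H(\mu,\trxi)}{1+H(\mu,\trxi)}\right]\le b
\qquad\text{for every }\mu\in\mathcal M .
\end{align}
If $d=0$, then $f=0$ and there is nothing to prove. If $d\ge1$ and $\rxi\in G$, then $\max_K(g_j(\cdot,\rxi))_+\le\lambda D|g_j(\bm z^0,\rxi)|$. So Lemma~\ref{lem_averages} applies with $\ell_j=g_j(\cdot,\rxi)$ and $\rho_j=\rho_j(\mu,\rxi)$. Take the samples $\bm X_i$ independent of $\trxi$ and integrate over $\trxi$. This bounds the expectation in \eqref{eq_average} by
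\[
\sum_{T=1}^D\frac1T\,\PP\left\{g\left(\frac{\bm X_1+\dots+\bm X_T}{T},\trxi\right)>0\right\}.
\]
Each sample mean lies in $K$. By \eqref{eq_everywhere}, each of these probabilities is at most $\delta$, and \eqref{eq_average} follows.

\emph{Step 3: a bound at every point.} We use the intersection argument of Fan \cite{fan1961}. Suppose that $\mu_k\to\mu$ weakly, and fix $\rxi\in G$. Then $\rho_j(\mu_k,\rxi)\to\rho_j(\mu,\rxi)>0$ for each $j$. Hence $f(\mu_k,\cdot,\rxi)\to f(\mu,\cdot,\rxi)$ uniformly on $K$, and $H(\mu_k,\rxi)\to H(\mu,\rxi)$. By bounded convergence, $\varphi(\cdot,\bm x)$ is continuous. The sets
\[
A_{\bm x}:=\{\mu\in\mathcal M\colon\varphi(\mu,\bm x)\le b\},\qquad\bm x\in K,
\]
are therefore closed. By \eqref{eq_average}, every measure supported on a finite set $S\subseteq K$ lies in $\bigcup_{\bm x\in S}A_{\bm x}$. The measures supported on a given finite set form a simplex, so Lemma~\ref{lem_kkm} shows that any finitely many of the sets $A_{\bm x}$ intersect. By compactness, there is $\mu^*\in\mathcal M$ with $\varphi(\mu^*,\bm x)\le b$ for all $\bm x\in K$.

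\emph{Step 4: the scaling.} Let $\mu^0$ be the point mass at $\bm z^0$. We apply Lemma~\ref{lem_certificate} with
\[
\nu:=\frac{\mu^*+\lambda\mu^0}{1+\lambda},
\qquad
w(\rxi):=\frac{\I[\rxi\in G]}{1+H(\mu^*,\rxi)} .
\]
For $\rxi\in G$ we have $r_j(\rxi)=\rho_j(\mu^*,\rxi)/(1+\lambda)>0$. Thus $\E\psi(\bm x,\trxi)=(1+\lambda)\varphi(\mu^*,\bm x)$. Step~3, \eqref{eq_outliers}, and \eqref{eq_average} give
\begin{align}\label{eq_final}
\E\psi(\bm x,\trxi)\le t:=(1+\lambda)b\ \text{ for all }\bm x\in K,
\qquad
\E[1-w(\trxi)]\le\gamma_d\,\delta+b .
\end{align}
Hence $\E[1-w(\trxi)]+t/\lambda\le\gamma_d\,\delta+(2+1/\lambda)b=\Gamma(d,\lambda)\,\delta<\varepsilon$, as Lemma~\ref{lem_certificate} requires.
\end{proof}

Four comments on Theorem~\ref{thm_main} are in order.
\begin{enumerate}[label=(\roman*)]
\item Let $\bm x^*$ be optimal for \eqref{eq_ccp}, take $K=\{\bm x^*\}$, and treat $g$ as a single row. The hypothesis becomes $V(\bm x^*)<\varepsilon$. The conclusion becomes $\bm x^*\in\Z(\bm\alpha)$ and $v^{\CVaR}(\bm\alpha;\bm c)=v^*(\varepsilon;\bm c)$. This is Theorem~1 of \cite{jiang2026}, now for every distribution.
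\item Suppose that, almost surely, no row vanishes identically on $K$. Then the zero set of each row has volume zero in $K$. By Fubini's theorem, $V(\bm x)=\PP\{g(\bm x,\trxi)>0\}$ for almost every $\bm x\in K$. In this case the plain inclusion $K\subseteq\F(\delta)$ implies the hypothesis, and no strict feasibility is needed.
\item The theorem makes no use of how $K$ is described. Up to the two stated losses, scaled CVaR therefore dominates every compact convex inner approximation of a linear chance constraint on which no row vanishes identically.
\item For a single chance constraint, the scaling is purely scenario-wise, as in \cite{jiang2026}. For a joint constraint, the factors must also depend on the row. Otherwise the loss can be linear in $d$ (Example~\ref{example_rows}).
\end{enumerate}

Applying the theorem to the feasible region itself gives a guarantee that does not refer to an optimal solution.

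\begin{corollary}\label{cor_region}
Let $\X$ be compact and convex, and let the rows be affine in $\bm x$. Suppose that some $\bar{\bm x}\in\X$ satisfies $g(\bar{\bm x},\trxi)<0$ almost surely. Let $\lambda,\delta\in(0,1)$, and assume that either
\begin{enumerate}[label=(\alph*)]
\item $\F(\delta)$ is convex and $\varepsilon>\Gamma(n,\lambda)\,\delta$, or
\item $\varepsilon>(n+1)\,\Gamma(n,\lambda)\,\delta$.
\end{enumerate}
Then one scaling $\bm\alpha$ satisfies, for all $\bm c\in\R^n$,
\[
v^*(\varepsilon;\bm c)\le v^{\CVaR}(\bm\alpha;\bm c)\le(1-\lambda)\,v^*(\delta;\bm c)+\lambda\max_{\bm x\in\F(\delta)}\bm c^\top\bm x .
\]
\end{corollary}

\begin{proof}
The violation probability is lower semicontinuous, so $\F(\delta)$ and its convex hull $K$ are compact. In case (a), $K=\F(\delta)$. In case (b), Carath\'eodory's theorem and the union bound give $K\subseteq\F((n+1)\delta)$. Since $\bar{\bm x}\in K$, comment (ii) applies. As $\Gamma$ is nondecreasing in $d$, the claim follows from \eqref{eq_value}.
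\end{proof}

We turn to the lower bound. It rests on the following consequence of \eqref{eq_scaled}. Let $\trxi$ have finite support, let $\bm x\in\Z(\bm\alpha)$, and put $Y:=\max_j\alpha_j(\trxi)g_j(\bm x,\trxi)$. Then
\begin{align}\label{eq_test}
\E[qY]\le0\qquad\text{for every random variable }q\in[0,1]\text{ with }\E q\ge\varepsilon .
\end{align}
Indeed, $\E[qY]\le\E(Y-\beta)_++\beta\,\E q\le\E(Y-\beta)_++\varepsilon\beta\le0$. The variable $q$ need not be a function of $\trxi$.

Our instances are built from totally skewed stable laws.

\begin{lemma}[Chapter VIII of \cite{bertoin1996}]\label{lem_stable}
For every $a\in(1,2)$ there is a random variable $Z$ with $\E e^{-sZ}=e^{s^a}$ for all $s\ge0$. It satisfies $\PP\{Z>0\}=1-1/a$. If $Z_1,\dots,Z_n$ are independent copies of $Z$ and $\bm x\ge\bm0$, then $\sum_kx_kZ_k$ has the law of $(\sum_kx_k^a)^{1/a}Z$.
\end{lemma}

\begin{theorem}[Tightness]\label{thm_lower}
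Fix $\lambda\in(0,1/2]$ and $\varepsilon\in(0,1/2)$. For every sufficiently large $d$, there is a CCP with one affine row and finite support, in which $\X=K$ is the standard simplex in $\R^{d+1}$, with the following two properties.
\begin{enumerate}[label=(\alph*)]
\item For all $\bm x\in K$, we have $V(\bm x)\le\delta:=\varepsilon/\big((1/\lambda-3/2)\ln d\big)$.
\item For every scaling $\bm\alpha$, there is an index $k$ such that $x_k<1-\lambda$ for all $\bm x\in\Z(\bm\alpha)$.
\end{enumerate}
In particular, no $\Z(\bm\alpha)$ contains a set $(1-\lambda)K+\lambda\bm z$ with $\bm z\in K$.
\end{theorem}

\begin{proof}
Let $n:=d+1$ and $u:=\varepsilon/(1/\lambda-3/2)$, so that $\delta=u/\ln d$. All limits below are as $d\to\infty$. Since $1-e^{-u}\ge u/(1+u)=\varepsilon/(1/\lambda-3/2+\varepsilon)$ and $\varepsilon<1/2$, we can fix a number $R$ with
\begin{align}\label{eq_R}
\varepsilon<R<\min\left\{\frac12,\ \frac{1-\lambda}{\lambda}\,(1-e^{-u})\right\}.
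\end{align}

\emph{Step 1: the instance.} Apply Lemma~\ref{lem_stable} with $a=1/(1-\delta)$. For $k\in[n]$, let $\zeta_k:=B_kZ_k$, where $B_k$ is Bernoulli with mean $\delta$ and all $2n$ variables are independent. Choose $M\ge\delta^{-2}$ with $\PP\{\|\bm\zeta\|_\infty>M\}\le\delta$. If $\|\bm\zeta\|_\infty\le M$, let $\tilde\xi_k:=\lfloor M\zeta_k\rfloor/M$ for each $k$. Otherwise let $\trxi:=\bm0$. Then $\trxi$ has finite support. The row is
\[
g(\bm x,\rxi):=\rxi^\top\bm x-\delta^2 .
\]
For $\bm x\in K$, the event $g(\bm x,\trxi)\ge0$ implies $\bm\zeta^\top\bm x>0$. Given $B_1,\dots,B_n$, the variable $\bm\zeta^\top\bm x$ is distributed as a nonnegative multiple of $Z$. Since $\PP\{Z>0\}=\delta$, property (a) follows.

\emph{Step 2: the total violation.} We have $\E e^{-Z}=e$ and $\E e^{-2Z}=e^{2^a}\to e^2$. Thus $e^{-Z}\to e$ in $L_2$, and $Z\to-1$ in probability. Because $(Z)_-\le e^{-Z}$ is bounded in $L_2$, we also have $\E(Z)_-\to1$. Chebyshev's inequality then gives $(n\delta)^{-1}\sum_k(\zeta_k)_-\to1$ in probability.

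Next, $\sum_k\zeta_k$ has the law of $B^{1-\delta}Z$, where $B:=\sum_kB_k$ is independent of $Z$. We have $B/(n\delta)\to1$ in probability and $\delta\ln(n\delta)\to u$. Hence $(n\delta)^{-1}\sum_k\zeta_k\to-e^{-u}$ in probability. Outside an event of probability at most $\delta$, rounding changes each coordinate by at most $\delta^2$. Adding the two limits, we obtain
\begin{align}\label{eq_S}
S:=\frac1{n\delta}\sum_{k\in[n]}(\tilde\xi_k)_+\to1-e^{-u}\quad\text{in probability}.
\end{align}

\emph{Step 3: the available slack.} Suppose that (b) fails for some scaling $\alpha$. Then for each $k$, the set $\Z(\alpha)$ contains a point $\bm y^k=(1-\lambda)\bm e_k+\lambda\bm z^k$ with $\bm z^k\in K$. Define
\[
W_k:=\frac1\delta\sum_{l\in[n]}z^k_l(\zeta_l)_-+\frac{2\delta}{\lambda},
\qquad
W:=\frac1n\sum_{k\in[n]}W_k,
\qquad
U:=\frac1n\sum_{k\in[n]}\I[\zeta_k>0]\,W_k .
\]
Since $\tilde\xi_l\ge-(\zeta_l)_--\delta^2$ for every $l$,
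\begin{align}\label{eq_gk}
g(\bm y^k,\trxi)\ge(1-\lambda)\tilde\xi_k-\lambda\delta W_k .
\end{align}
We have $\E W=\E W_k=\E(Z)_-+2\delta/\lambda\to1$. On the event $\{\zeta_k>0\}$ the term $l=k$ of $W_k$ vanishes, and the other terms are independent of $\zeta_k$. So $\E U\le\delta\,\E W\to0$. These bounds do not depend on the points $\bm z^k$. By \eqref{eq_R} and \eqref{eq_S}, the event
\[
A:=\{(1-\lambda)S>\lambda(R+U)\}
\]
therefore has probability $1-o(1)$, uniformly in $\alpha$ and in the points $\bm z^k$.

\emph{Step 4: the contradiction.} Let $\theta:=\min\{1,R/W\}$, and define
\[
q_k:=\I[A]\left(\I[\tilde\xi_k>0]+\theta\,\I[\tilde\xi_k=0]\right)\in[0,1].
\]
Since $1/W\ge2-W$ and $2R\le1$, we have $\theta\ge R(2-W)$. Moreover, $q_k=\theta$ on $A\cap\{B_k=0\}$. Hence, for large $d$ and every $k$,
\[
\E q_k\ge R(2-\E W)-(1-\PP\{A\})-\delta=R-o(1)>\varepsilon .
\]
Apply \eqref{eq_test} to each pair $(\bm y^k,q_k)$ and sum over $k$. This gives
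\[
\E\Big[\alpha(\trxi)\sum_{k\in[n]}q_k\,g(\bm y^k,\trxi)\Big]\le0 .
\]
The inner sum vanishes outside $A$. On $A$, we use \eqref{eq_gk} and the fact that $\tilde\xi_k>0$ implies $\zeta_k>0$ to get
\[
\frac1{n\delta}\sum_{k\in[n]}q_k\,g(\bm y^k,\trxi)\ge(1-\lambda)S-\lambda(U+\theta W)\ge(1-\lambda)S-\lambda(U+R)>0 .
\]
Since $\alpha>0$ and $\PP\{A\}>0$, this is a contradiction.
\end{proof}

We note three consequences.
\begin{enumerate}[label=(\roman*)]
\item Let $\Gamma^*(d,\lambda)$ be the infimum of the factors that can replace $\Gamma(d,\lambda)$ in Theorem~\ref{thm_main}. For every $\lambda\in(0,1/2]$, the two theorems give
\[
\frac1\lambda-\frac32\le\liminf_{d\to\infty}\frac{\Gamma^*(d,\lambda)}{\ln d}\le\limsup_{d\to\infty}\frac{\Gamma^*(d,\lambda)}{\ln d}\le\frac1\lambda+2 .
\]
\item The lower bound also applies to the weaker conclusion \eqref{eq_value}. In these instances $\Z(\bm\alpha)$ is a polytope or is empty, so property (b) shows that \eqref{eq_value} fails for $\bm c=-\bm e_k$.
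\item The lower bound uses one row, while the upper bound holds for any number of rows. To leading order, joint constraints cost no more than single ones.
\end{enumerate}

\section{A Solution Approach}\label{sec_solution}

The proof of Theorem~\ref{thm_main} uses a centroid and a fixed-point principle. Neither is needed for computation, because the substitution $w=\omega^2$ makes $w/r_j$ jointly convex in $\omega$ and the measure $\nu$.

Suppose that $\trxi$ takes the values $\rxi^1,\dots,\rxi^N$ with probabilities $p_1,\dots,p_N$, and that $K$ is the convex hull of given points $\bm x^1,\dots,\bm x^L$. Write $g_{ijl}:=g_j(\bm x^l,\rxi^i)$. Consider the second-order cone program
\begin{equation}\label{eq_socp}
\begin{aligned}
\bar\varepsilon:=\inf_{\bm\nu,\bm\omega,\bm v,\bm s,t}\quad&2\sum_{i\in[N]}p_i(1-\omega_i)+\frac t\lambda\\
\text{s.t.}\quad&\omega_i^2\le v_{ij}\sum_{l\in[L]}\nu_l(g_{ijl})_-,&&i\in[N],\ j\in[J],\\
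&s_{il}\ge(g_{ijl})_+\,v_{ij},&&i\in[N],\ j\in[J],\ l\in[L],\\
&\sum_{i\in[N]}p_is_{il}\le t,&&l\in[L],\\
&\sum_{l\in[L]}\nu_l=1,\quad\bm\nu\ge\bm0,\quad\bm v\ge\bm0,\quad\bm\omega\in[0,1]^N .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm_socp}
Let Assumption~\ref{assumption_affine} hold and let $\lambda\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Take a feasible solution of \eqref{eq_socp} with objective value less than $\varepsilon$. Let $\nu$ put mass $\nu_l$ on $\bm x^l$, and let $w(\rxi^i):=\omega_i^2$. Then the scaling \eqref{eq_alpha} satisfies $(1-\lambda)K+\lambda\sum_l\nu_l\bm x^l\subseteq\Z(\bm\alpha)$.
\item If $V(\bm x)\le\delta$ for almost every $\bm x\in K$, then
\[
\bar\varepsilon\le\left[2\gamma_d+\left(3+\frac1\lambda\right)h_{\lceil d/\lambda\rceil}\right]\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We check the hypotheses of Lemma~\ref{lem_certificate}. If $\omega_i>0$, the first constraint gives $r_j(\rxi^i)>0$ and $w(\rxi^i)/r_j(\rxi^i)\le v_{ij}$. The next two constraints then give $\E\psi(\bm x^l,\trxi)\le t$ for every $l$. Since $\psi$ is convex in $\bm x$, the same bound holds on all of $K$. Finally, $1-\omega_i^2\le2(1-\omega_i)$, so $\E[1-w(\trxi)]+t/\lambda<\varepsilon$.

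(b) Take $\nu$, $w$, $r_j$, and $t$ from Step~4 of the proof of Theorem~\ref{thm_main}. Write each $\bm x\in K$ as a convex combination $\sum_l\tau_l(\bm x)\bm x^l$ with measurable coefficients, for example those of least Euclidean norm. Put $\nu_l:=\int\tau_l\,d\nu$. Since $(g_j(\cdot,\rxi^i))_-$ is convex, $\sum_l\nu_l(g_{ijl})_-\ge r_j(\rxi^i)$. Set
\[
\omega_i:=\sqrt{w(\rxi^i)},\qquad v_{ij}:=\frac{w(\rxi^i)}{r_j(\rxi^i)},\qquad s_{il}:=\psi(\bm x^l,\rxi^i),
\]
with $v_{ij}:=0$ if $w(\rxi^i)=0$. This solution is feasible for \eqref{eq_socp}. By \eqref{eq_final} and the inequality $1-\sqrt w\le1-w$, its objective value is at most $2(\gamma_d\,\delta+b)+(1+\lambda)b/\lambda$, which is the stated bound.
\end{proof}

Problem \eqref{eq_socp} has size $O(NJL)$, and its data involve neither $\delta$ nor a cost vector. The number $L$ of points affects its size but not its guarantee. By Theorem~\ref{thm_lower}, the leading term $\lambda^{-1}\ln d$ of that guarantee cannot be improved by any method of choosing a scaling.

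\section{Conclusion}\label{sec_conclusion}

The exactness theorem of \cite{jiang2026} is the zero-dimensional case of a theorem about convex sets. One scaling captures a shrunken copy of a convex set of feasible decisions, and the necessary risk inflation is $(\lambda^{-1}+O(1))\ln d$ for fixed $\lambda\le1/2$ and large $d$. Three questions remain open: the exact value of the $O(1)$ term, the true dependence on $\lambda$ as $\lambda\to0$ in a fixed dimension, and the computation of a good scaling when $K$ is given by inequalities instead of vertices.

\appendix
\section{Examples}\label{sec_examples}

\begin{example}[Joint constraints need row factors]\label{example_rows}
Let $\lambda<1/2$ and $0<\tau<(1/2-\lambda)/n$. Let $\X=K$ be the standard simplex in $\R^n$. There are $n$ equiprobable scenarios, with rows $g_1(\bm x,\rxi^i)=x_i-1/2$ and $g_2(\bm x,\rxi^i)=-\tau$. A point of $K$ has at most two coordinates of size $1/2$ or more, so $V\le2/n$ on $K$.

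Suppose that both rows of scenario $i$ receive the same factor $a_i>0$, and that $(1-\lambda)K+\lambda\bm z\subseteq\Z(\bm\alpha)$ for some $\bm z\in K$. At the point $(1-\lambda)\bm e_k+\lambda\bm z$, we have $g\ge1/2-\lambda$ in scenario $k$ and $g\ge-\tau$ in all others. Inequality \eqref{eq_test} with $q=1$ gives $(1/2-\lambda)a_k\le\tau\sum_ia_i$. Summing over $k$ yields $1/2-\lambda\le n\tau$, a contradiction. Such scalings therefore fail at every risk level $\varepsilon<1$, although $V\le2/n$ on $K$. \hfill$\diamond$
\end{example}

\begin{example}[Shrinking is necessary in dimension five]\label{example_shrink}
Let $M\ge3$ be an integer, $\kappa:=1-\cos(\pi/M)$, and $0<\tau<\kappa/(M+1)$. For $k\in[M]$, put $\phi_k:=2\pi k/M$ and
\[
\bm u^k:=(1,\cos\phi_k,\sin\phi_k),
\qquad
\ell_k(\bm u):=u_1\cos\phi_k+u_2\sin\phi_k-u_0\cos(\pi/M),
\]
where $\bm u=(u_0,u_1,u_2)$. The decision is $\bm x=(\bm u,\bm u')\in\R^6$. There are $2M$ equiprobable scenarios with one row each. The first family has the rows $\ell_k(\bm u)-\tau$, and the second has the rows $\ell_k(\bm u')-\tau$. Let $\X=K$ be the convex hull of the points $(\bm u^k,\bm0)$ and $(\bm0,\bm u^k)$. It has dimension five.

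On $K$ we have $(u_1^2+u_2^2)^{1/2}\le u_0$. So $\ell_k(\bm u)>0$ forces the angle of $(u_1,u_2)$ to differ from $\phi_k$ by less than $\pi/M$, which can happen for at most one $k$. The same holds for $\bm u'$. Hence $V\le1/M$ on $K$.

Let $\varepsilon\le1/2$, and suppose that $K\subseteq\Z(\bm\alpha)$, where the two families receive the factors $a_k$ and $a_k'$. Apply \eqref{eq_test} at $(\bm u^k,\bm0)$, with $q$ the indicator of the second family together with scenario $k$ of the first. This gives $(\kappa-\tau)a_k\le\tau\sum_ia_i'$. By symmetry, $(\kappa-\tau)a_k'\le\tau\sum_ia_i$. Adding all $2M$ inequalities yields $\kappa-\tau\le M\tau$, a contradiction. Since $M$ is arbitrary, Theorem~\ref{thm_main} is false for $\lambda=0$ and $d=5$ with any finite inflation factor. \hfill$\diamond$
\end{example}

\end{document}
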